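\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\dA}{\delta\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\af}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\ddd}{,\ldots,}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Error Bounds for Noisy Rank One Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

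\begin{abstract}
We consider the recovery of a real rank one tensor from noisy entries,
with no restriction on the order or on the observation set.
A polynomial time algorithm is proposed, based on linear programs and linear equations modulo two.
Up to an arbitrarily small additive term, its residual is at most $3$ times the optimal one
in the maximum norm, and at most $3\sqrt{d+2}$ times the optimal one in the Euclidean norm,
where $d$ is the number of free parameters.
This gives a perturbation bound for noise of every size.
For small noise, the bound is linear whenever the exact completion is unique, even if it has zero entries.
Unless $\mathrm{P}=\mathrm{NP}$, the constant $3$ cannot be lowered for any order $m\ge 2$,
and the exponent of $d$ cannot be lowered for any order $m \ge 3$.
\end{abstract}

\keywords{tensor, completion, rank one, perturbation, approximation algorithm, NP-hardness}
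\subjclass[2020]{15A69, 65F99, 68W25, 68Q17}

\maketitle

\section{Introduction}

Let $m\ge2$ and $\Lambda \coloneqq [n_1]\times\cdots\times[n_m]$, where $[n_k] \coloneqq \{1\ddd n_k\}$.
A real tensor of order $m$ is an array $\A=(\A_\af)_{\af\in\Lambda}$.
For vectors $u_k\in\re^{n_k}$, the product $u_1\otimes\cdots\otimes u_m$ has the entry
$(u_1)_{\af_1}\cdots(u_m)_{\af_m}$ at the label $\af=(\af_1\ddd\af_m)$.
We call such products {\it rank one} tensors and write $\R$ for the set of them, including zero.
The number of free parameters of a rank one tensor is
\[
d \,\coloneqq\, n-m+1, \qquad \text{where} \quad n \coloneqq n_1+\cdots+n_m .
\]
Background on tensors and their applications can be found in \cite{KolBad09}.

A partially observed tensor (p.o.t.) is a pair $(\tA,\Omega)$, where $\emptyset\ne\Omega\subseteq\Lambda$
and only the entries $\tA_\af$ with $\af\in\Omega$ are known.
In the {\it noisy rank one completion problem},
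\[
\tA \,=\, \A+\dA \quad\text{on } \Omega
\]
for an unknown $\A\in\R$ and an unknown noise $\dA$, and the task is to approximate all entries of $\A$.
Two quantities limit what any method can achieve.
With $\|\cdot\|_{\Omega,p}$ denoting the $\ell_p$ norm of the observed entries, they are
\begin{align}
\rho_p &\,\coloneqq\, \inf\big\{ \|\X-\tA\|_{\Omega,p} : \X\in\R \big\}, \label{rho}\\
\omega_p(\A,t) &\,\coloneqq\, \sup\big\{ \|\X-\A\| : \X\in\R,\ \|\X-\A\|_{\Omega,p}\le t \big\}. \label{omega}
\end{align}
The first is the optimal residual.
The second, which may be infinite, measures how well the observed entries determine the others.

Exact rank one completion is well understood.
Its geometry, including the role of zero entries, is described by Kahle et al.\ \cite{kahle17}.
For nonzero entries, Singh, Shapiro and Zhang \cite{Singh20} split the problem into
a linear system over $\F_2$ for the signs and a real linear system for the logarithms;
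see also \cite{gomez24} and \cite[Proposition~1]{cifuentes25}.
They also suggest least squares on the logarithms for positive data with small relative noise.
Combined with the sign system, this is stable for uniquely completable tensors,
but only while the noise is smaller than each observed entry.
A single changed sign can make the sign system inconsistent.

Several methods have been designed for noisy data.
Semidefinite relaxations are used in \cite{cosse2021} for matrices and in \cite{nie25} for cubic tensors.
For general orders, Zhang, Dumitriu and Nie \cite{ZDN26} give a recursive algorithm based on flattenings.
Their main result \cite[Theorem~5.1]{ZDN26} says that its output $\hX$ satisfies
\begin{equation}\label{old}
\|\hX-\A\| \,\le\, C\,\|\dA\|_{\Omega,2}
\end{equation}
for some constant $C$, once the noise is sufficiently small.
It assumes that the observed entries are nonzero, that every index is observed,
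that the p.o.t.\ is rank one determinable, and that extractability and a gap between
singular values hold at each level of the recursion.
These assumptions are strictly stronger than uniqueness of the completion.
Cifuentes and Li \cite{cifuentes25} obtain a bound like \eqref{old} by semidefinite programming,
for nonzero entries and a propagation condition on $\Omega$ which is again stronger than uniqueness when $m\ge3$.
On the negative side, already for matrices, it is NP-hard to compute $\rho_2$ \cite{gillis11}
or $\rho_\infty$ \cite{gillis17} to high accuracy.
These results leave open how much can be guaranteed in polynomial time
for general observation sets and general noise.

\subsection*{Contributions}
We remove the structural assumptions and the small noise assumption from \cite[Theorem~5.1]{ZDN26},
and we determine the price of polynomial running time.
The idea is to give each observed entry its own tolerance.
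The sign of an entry is imposed only if the entry exceeds its tolerance,
and tolerances are raised only on small sets of entries that contradict each other.
Throughout, $p$ is a fixed positive integer or $\infty$, and
\[
\kappa_p \,\coloneqq\, 3(d+2)^{1/p}, \qquad \kappa_\infty \,\coloneqq\, 3 .
\]
The results are as follows.

\begin{itemize}
\item For every p.o.t.\ and every accuracy $\tau>0$, Algorithm~\ref{alg:main} computes $\hX\in\R$ with
\[
\|\hX-\tA\|_{\Omega,p} \,\le\, \kappa_p\rho_p+\tau ,
\]
in time polynomial in the input size and $\log(1/\tau)$ (Theorem~\ref{thm:main}).
Hence, for all $\A\in\R$ and noise of any size,
\begin{equation}\label{new}
\|\hX-\A\| \,\le\, \omega_p\big(\A,\ (\kappa_p+1)\|\dA\|_{\Omega,p}+\tau\big).
\end{equation}

\item The function $\omega_\infty(\A,t)$ is $O(t)$ if and only if the completion of $\A \ne 0$ is unique.
Zero entries are allowed, and both the constant and the range of $t$ are explicit (Theorem~\ref{thm:lip}).
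One more linear least squares problem gives the best first order constant in \eqref{old}
(Theorem~\ref{thm:sharp}).

\item Unless $\mathrm{P}=\mathrm{NP}$, the factor $\kappa_\infty=3$ is optimal for each $m\ge2$.
For each $m\ge3$, so are the factor $\kappa_\infty+1=4$ in \eqref{new}
and the exponent $1/p$ in $\kappa_p$ (Theorem~\ref{thm:hard}).
The statement on the exponent relies on a recent hardness theorem of Song for decoding, see \cite{gao26}.
\end{itemize}

Section~\ref{sc:relax} sets up a linear relaxation with tolerances.
The algorithm is given in Section~\ref{sc:alg}, and its recovery error is studied in Section~\ref{sc:perturb}.
Section~\ref{sc:hard} proves the lower bounds, using a Boolean problem treated in the appendix.

\subsection*{Notation}
The field with two elements is $\F_2$.
For a tensor $\X$, the Euclidean norm of all its entries is $\|\X\|$,
and their largest absolute value is $\|\X\|_{\max}$.
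Vectors of length $n$ are indexed by the pairs $(k,i)$ with $k\in[m]$ and $i\in[n_k]$.
For $\af\in\Lambda$, the vector $v_\af\in\{0,1\}^n$ has its ones at $(1,\af_1)\ddd(m,\af_m)$.
It is regarded as a vector over $\re$ or over $\F_2$, as needed.
The pseudoinverse of a matrix $G$ is $G^\dagger$.

\section{Linear relaxations with tolerances}\label{sc:relax}

For $s\in\F_2^n$ and $y\in\re^n$, let $\X(s,y)$ be the rank one tensor whose $k$th factor
has the entries $(-1)^{s_{k,i}}\exp(y_{k,i})$. Then
\[
\X(s,y)_\af \,=\, (-1)^{v_\af^Ts}\exp(v_\af^Ty).
\]
These are exactly the rank one tensors without zero entries, and they are dense in $\R$.
Over every field,
\begin{equation}\label{dim}
\dim \operatorname{span}\{v_\af : \af\in\Lambda\} \,=\, d .
\end{equation}
Indeed, the $m$ block sums of each $v_\af$ are equal, which gives $m-1$ independent linear relations.
On the other hand, the $d$ labels that differ from a fixed label in at most one position give independent vectors.

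Let $(\tA,\Omega)$ be a p.o.t.
Fix {\it tolerances} $t_\af>0$ for $\af\in\Omega$, and a rounding accuracy $h>0$.
Choose numbers $U_\af$, and also $L_\af$ when $|\tA_\af|>t_\af$, such that
\begin{equation}\label{UL}
\begin{gathered}
|\tA_\af|+t_\af \,\le\, \exp(U_\af) \,\le\, |\tA_\af|+t_\af+h, \\
|\tA_\af|-t_\af-h \,\le\, \exp(L_\af) \,\le\, |\tA_\af|-t_\af .
\end{gathered}
\end{equation}
The slack $h$ allows these numbers to be rational.
To each $\af\in\Omega$ we attach the following conditions on $(s,y)$:
\begin{equation}\label{sys}
\begin{cases}
v_\af^Ty\le U_\af & \text{if } |\tA_\af|\le t_\af, \\[2pt]
L_\af\le v_\af^Ty\le U_\af,\quad (-1)^{v_\af^Ts}=\sign(\tA_\af) & \text{if } |\tA_\af|> t_\af .
\end{cases}
\end{equation}
They are linear inequalities in $y$ and linear equations in $s$.
For matrices, the fact that entries above the tolerance have forced signs
is used by Gillis and Shitov \cite{gillis17}, who enumerate the remaining signs.
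We leave the remaining signs free.

\begin{defi}
A set $S\subseteq\Omega$ is a conflict if no pair $(s,y)$ satisfies \eqref{sys} for all $\af\in S$.
It is minimal if no proper subset of it is a conflict.
\end{defi}

\begin{theorem}\label{thm:relax}
Let $\X=\X(s,y)$ and $\af\in\Omega$.
\begin{enumerate}
\item[(i)] If $|\X_\af-\tA_\af|\le t_\af$, then \eqref{sys} holds for $\af$.
\item[(ii)] If \eqref{sys} holds for $\af$, then $|\X_\af-\tA_\af|\le 3t_\af+h$.
\item[(iii)] Every minimal conflict has at most $d+1$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $|\X_\af|\le|\tA_\af|+t_\af\le\exp(U_\af)$.
If $|\tA_\af|>t_\af$, then $\X_\af$ has the sign of $\tA_\af$
and $|\X_\af|\ge|\tA_\af|-t_\af\ge\exp(L_\af)$.

\noindent (ii) If $|\tA_\af|>t_\af$, the two entries have the same sign,
and their absolute values differ by at most $t_\af+h$. Otherwise,
\[
|\X_\af-\tA_\af| \,\le\, \exp(U_\af)+|\tA_\af| \,\le\, 2|\tA_\af|+t_\af+h \,\le\, 3t_\af+h .
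\]

\noindent (iii) Let $S$ be a conflict. We find a conflict of size at most $d+1$ inside $S$.
No condition involves both $s$ and $y$, so either the equations or the inequalities are inconsistent.

Suppose the equations are inconsistent.
Select among them a basis of the coefficient vectors. It has at most $d$ members by \eqref{dim}.
The selected equations have a solution, and they determine the left side of every other equation.
Some other equation is violated by this solution, hence by every solution of the selected equations.
Adding it gives the required conflict.

Suppose the inequalities are inconsistent.
They depend only on the orthogonal projection of $y$ onto the $d$-dimensional space in \eqref{dim}.
Each $\af\in S$ defines one convex subset of this space.
By Helly's theorem, at most $d+1$ of these subsets already have empty intersection.
\end{proof}

\begin{example}
Consider the $2\times2$ matrix from \cite[Example~1]{gillis17}, with
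$\tA_{11}=\tA_{12}=\tA_{21}=1$ and $\tA_{22}=-1$. Here $d=3$.
If all tolerances are less than $1$, the four sign equations are inconsistent,
while any three entries can be matched exactly. So the bound in (iii) is attained.
If all tolerances equal $1$, the matrix with all entries $-2$ satisfies \eqref{sys}.
Its residual at $(1,1)$ is $3$, so the factor in (ii) is attained as well.
\end{example}

\section{A robust algorithm for arbitrary observations}\label{sc:alg}

We first describe a test for a guessed value $\lambda$ of $\rho_p$.
For $p=\infty$, all tolerances are set to $\lambda$.
For finite $p$, we do not know how the residual is distributed over $\Omega$.
We start with small tolerances and raise them on minimal conflicts.
This follows the local ratio principle for covering problems \cite{baryehuda85}.

\begin{alg}\label{alg:test}
Given a p.o.t.\ $(\tA,\Omega)$ and numbers $\lambda,h>0$, do the following.
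\begin{enumerate}
\item[Step~1] Set $\mu_\af \coloneqq 1$ for all $\af\in\Omega$.

\item[Step~2] Set $t_\af \coloneqq \lambda(\mu_\af/|\Omega|)^{1/p}$, which means $t_\af=\lambda$ if $p=\infty$.
If some $(s,y)$ satisfies \eqref{sys} for all $\af\in\Omega$, report success, return $\X(s,y)$ and stop.

\item[Step~3] Find a minimal conflict $S$, and increase $\mu_\af$ by one for each $\af\in S$.

\item[Step~4] If $p=\infty$, or if Step~3 has been executed $|\Omega|$ times, report failure and stop.
Otherwise, go to Step~2.
\end{enumerate}
\end{alg}

\begin{prop}\label{prop:test}
Algorithm~\ref{alg:test} has the following properties.
\begin{enumerate}
\item[(i)] If $\lambda>\rho_p$, it succeeds.
\item[(ii)] If it succeeds, its output $\X$ satisfies $\|\X-\tA\|_{\Omega,p}\le\kappa_p\lambda+|\Omega|h$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By density, there is $\X^*=\X(s^*,y^*)$ with $\|\X^*-\tA\|_{\Omega,p}<\lambda$.
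If $p=\infty$, then $(s^*,y^*)$ is feasible in Step~2 by Theorem~\ref{thm:relax}(i).

Let $p<\infty$ and $r_\af \coloneqq |\X^*_\af-\tA_\af|$.
Consider an execution of Step~3.
The pair $(s^*,y^*)$ violates \eqref{sys} for some $\af\in S$.
By Theorem~\ref{thm:relax}(i), we have $t_\af<r_\af$. That is, before the increase,
\begin{equation}\label{charge}
1\,\le\,\mu_\af \,<\, |\Omega|\,r_\af^p/\lambda^p .
\end{equation}
Assign the pair $(\af,\mu_\af)$ to this execution.
Since $\mu_\af$ is then increased, no pair is assigned twice.
The number of pairs satisfying \eqref{charge} is at most
$\sum_{\af\in\Omega}|\Omega|r_\af^p/\lambda^p<|\Omega|$.
So Step~3 is executed fewer than $|\Omega|$ times, and the algorithm succeeds.

\noindent (ii) Let $t=(t_\af)_{\af \in \Omega}$ be the final tolerances.
If $p=\infty$, then $\|t\|_\infty=\lambda$.
If $p<\infty$, Theorem~\ref{thm:relax}(iii) gives
$\sum_\af\mu_\af\le|\Omega|+(d+1)|\Omega|$, so $\|t\|_p\le(d+2)^{1/p}\lambda$.
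In both cases, Theorem~\ref{thm:relax}(ii) implies
\[
\|\X-\tA\|_{\Omega,p} \,\le\, 3\|t\|_p+|\Omega|h \,\le\, \kappa_p\lambda+|\Omega|h . \qedhere
\]
\end{proof}

A suitable $\lambda$ is found by bisection, so the noise level need not be known.

\begin{alg}\label{alg:main}
Given a p.o.t.\ $(\tA,\Omega)$ and an accuracy $\tau>0$, do the following.
\begin{enumerate}
\item[Step~1] Set $h \coloneqq \tau/(3d+6+|\Omega|)$, $j_0 \coloneqq 0$ and
$j_1 \coloneqq \lfloor\|\tA\|_{\Omega,1}/h\rfloor+1$.
Let $\hX$ be the output of Algorithm~\ref{alg:test} for $\lambda=j_1h$.

\item[Step~2] If $j_1=j_0+1$, return $\hX$ and stop.

\item[Step~3] Run Algorithm~\ref{alg:test} for $\lambda=jh$, where $j \coloneqq \lfloor(j_0+j_1)/2\rfloor$.
If it succeeds, replace $\hX$ by its output and set $j_1 \coloneqq j$.
Otherwise, set $j_0 \coloneqq j$. Go to Step~2.
\end{enumerate}
\end{alg}

The tensor $\hX=\X(s,y)$ is stored as the pair $(s,y)$.

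\begin{theorem}\label{thm:main}
For every p.o.t.\ $(\tA,\Omega)$ and every $\tau>0$, Algorithm~\ref{alg:main} returns $\hX\in\R$ with
\begin{equation}\label{fit}
\|\hX-\tA\|_{\Omega,p} \,\le\, \kappa_p\,\rho_p+\tau .
\end{equation}
If $\tA=\A+\dA$ with $\A\in\R$, then \eqref{new} holds.
For rational input, the running time is polynomial in $n$, $|\Omega|$,
and the bit sizes of $\tau$ and of the observed entries.
\end{theorem}

\begin{proof}
Since $0\in\R$, we have $\rho_p\le\|\tA\|_{\Omega,1}<j_1h$ in Step~1, so the first test succeeds.
By Proposition~\ref{prop:test}, the inequalities
\[
j_0h\le\rho_p, \qquad \|\hX-\tA\|_{\Omega,p}\le\kappa_p\,j_1h+|\Omega|h
\]
hold after Step~1 and are preserved by Step~3.
At termination, $j_1h\le\rho_p+h$.
Since $\kappa_p\le3d+6$, we have $(\kappa_p+|\Omega|)h\le\tau$, and \eqref{fit} follows.

If $\tA=\A+\dA$ with $\A\in\R$, then $\rho_p\le\|\dA\|_{\Omega,p}$. So
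\begin{equation}\label{onOmega}
\|\hX-\A\|_{\Omega,p} \,\le\, (\kappa_p+1)\|\dA\|_{\Omega,p}+\tau ,
\end{equation}
and \eqref{new} follows from \eqref{omega}.

It remains to bound the running time. The number of bisection steps is polynomial.
Let $p$ be finite; for $p=\infty$, read the exponent $p$ below as $1$.
The number $t_\af^p$ is rational of polynomial size, so $|\tA_\af|$ and $t_\af$ can be compared exactly.
If $|\tA_\af|>t_\af$, then
\[
|\tA_\af|-t_\af \,\ge\, \big(|\tA_\af|^p-t_\af^p\big)\big/\big(p\,|\tA_\af|^{p-1}\big),
\]
and the right side is a positive rational of polynomial size.
The values allowed for $U_\af$ and for $L_\af$ in \eqref{UL} form intervals of length at least
$h/(|\tA_\af|+t_\af+h)$.
Hence rational choices are obtained by evaluating $\log(|\tA_\af|\pm t_\af)$ to polynomially many bits.
Then \eqref{sys} is solved in polynomial time by Gaussian elimination over $\F_2$
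and linear programming \cite{schrijver86}.
A minimal conflict is found with $|\Omega|$ such computations:
go through the labels once, and delete a label whenever the remaining set is still a conflict.
\end{proof}

\begin{remark}
The algorithm also certifies its quality, because $j_0h\le\rho_p\le\kappa_pj_0h+\tau$ at termination.
The infimum in \eqref{rho} need not be attained.
The bound \eqref{new} remains true if $\|\cdot\|$ is replaced, there and in \eqref{omega}, by any seminorm,
such as the absolute value of one missing entry.
\end{remark}

\section{Perturbation analysis}\label{sc:perturb}

The function $\omega_p$ in \eqref{new} cannot be avoided, by a standard argument of
optimal recovery \cite{micchelli77}.
If $\X\in\R$ and $\|\X-\A\|_{\Omega,p}\le2\eps$, then the data $(\A+\X)/2$
arise from both $\A$ and $\X$ with noise at most $\eps$.
Every method has error at least $\|\X-\A\|/2$ for one of the two,
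and the supremum of this quantity is $\frac12\omega_p(\A,2\eps)$.
In this section we estimate $\omega_\infty(\A,t)$, which is an upper bound for every $\omega_p(\A,t)$.

Let $\A=u_1\otimes\cdots\otimes u_m\ne0$, and denote
\[
\Lambda_+ \coloneqq \{\bt\in\Lambda : \A_\bt\ne0\}, \qquad \Omega_+ \coloneqq \Omega\cap\Lambda_+ .
\]

\begin{defi}
The set $\Omega$ is $\A$-spanning if:
\begin{enumerate}
\item[(S1)] each $v_\bt$ with $\bt\in\Lambda_+$ lies in the $\F_2$-span of $\{v_\af:\af\in\Omega_+\}$;
\item[(S2)] whenever $(u_k)_i=0$, there is $\af\in\Omega$ such that $\af_k=i$ and $(u_l)_{\af_l}\ne0$ for all $l\ne k$.
\end{enumerate}
\end{defi}

If $\A$ has no zero entries, this is the uniqueness criterion of \cite{Singh20,cifuentes25}.
Suppose (S1) holds.
The set $\Lambda_+$ is a Cartesian product, so by \eqref{dim} the vectors $v_\bt$, $\bt\in\Lambda_+$,
have the same rank over $\re$ and over $\F_2$.
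The real rank of an integer matrix is at least its rank over $\F_2$.
Therefore, (S1) also holds over $\re$, and we can define
\[
\Gamma \,\coloneqq\, \max_{\bt\in\Lambda_+}\ \max\bigg\{ \frac{1}{|\A_\bt|},\
\min\Big\{ \sum_{\af\in\Omega_+}\frac{|c_\af|}{|\A_\af|} :
c \in \re^{\Omega_+},\ \sum_{\af\in\Omega_+}c_\af v_\af=v_\bt \Big\} \bigg\}.
\]
Fix a label $\gamma$ with $|\A_\gamma|=\|\A\|_{\max}$.

\begin{theorem}\label{thm:lip}
For $0\ne\A\in\R$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\A$ is the only tensor in $\R$ that agrees with $\A$ on $\Omega$;
\item[(b)] $\Omega$ is $\A$-spanning;
\item[(c)] there are $C,t_0>0$ such that $\omega_\infty(\A,t)\le Ct$ for $0\le t\le t_0$.
\end{enumerate}
Suppose they hold. If $\X=x_1\otimes\cdots\otimes x_m$ and $\|\X-\A\|_{\Omega,\infty}\le t\le1/(4\Gamma)$, then
\begin{equation}\label{explicit}
\|\X-\A\|_{\max}\le4\Gamma t\,\|\A\|_{\max}, \qquad
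\Big\| \frac{x_k}{(x_k)_{\gamma_k}}-\frac{u_k}{(u_k)_{\gamma_k}} \Big\|_\infty\le8\Gamma t
\quad (k\in[m]).
\end{equation}
In particular, the output of Algorithm~\ref{alg:main} for $p=\infty$ satisfies \eqref{explicit} with
$t=4\|\dA\|_{\Omega,\infty}+\tau$, whenever this number is at most $1/(4\Gamma)$.
\end{theorem}

\begin{proof}
$(c)\Rightarrow(a)$: Take $t=0$.

\noindent $(a)\Rightarrow(b)$:
If (S1) fails, there is $s\in\F_2^n$ with $v_\af^Ts=0$ for all $\af\in\Omega_+$
and $v_\bt^Ts=1$ for some $\bt\in\Lambda_+$.
Multiplying each $(u_k)_i$ by $(-1)^{s_{k,i}}$ changes $\A_\bt$ but no observed entry.
If (S2) fails for $(k,i)$, replacing $(u_k)_i=0$ by $1$ changes no observed entry.
It does change $\A$, since the other factors are nonzero vectors.

\noindent $(b)\Rightarrow(c)$: It suffices to prove \eqref{explicit}.
For $\af\in\Omega_+$, we have $|\X_\af/\A_\af-1|\le t/|\A_\af|\le1/4$. Hence
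\begin{equation}\label{ratio}
\X_\af/\A_\af>0, \qquad |\log(\X_\af/\A_\af)|\le2t/|\A_\af| .
\end{equation}
By (S1), each pair $(k,i)$ with $(u_k)_i\ne0$ occurs in a label of $\Omega_+$, so $(x_k)_i\ne0$.
For such pairs, write $(x_k)_i/(u_k)_i=(-1)^{s_{k,i}}\exp(y_{k,i})$.
Set the other entries of $s$ and $y$ to zero.
Then $\X_\bt/\A_\bt=(-1)^{v_\bt^Ts}\exp(v_\bt^Ty)$ for $\bt\in\Lambda_+$.
By \eqref{ratio}, (S1) and the definition of $\Gamma$,
\begin{equation}\label{allratio}
v_\bt^Ts=0, \qquad |v_\bt^Ty|\le2\Gamma t\le1/2 \qquad\text{for all } \bt\in\Lambda_+ .
\end{equation}
Since $|\exp(\theta)-1|\le2|\theta|$ for $|\theta|\le1$, we get
\[
|\X_\bt-\A_\bt|\le4\Gamma t|\A_\bt|, \qquad
\tfrac12|\A_\bt|\le|\X_\bt|\le2|\A_\bt| \qquad\text{for all } \bt\in\Lambda_+ .
\]

Next, let $(u_k)_i=0$ and let $\af$ be given by (S2). Then $|\X_\af|\le t$.
Replacing $\af_k$ by $\gamma_k$ gives a label $\af'\in\Lambda_+$, and
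\begin{equation}\label{zero}
\Big|\frac{(x_k)_i}{(x_k)_{\gamma_k}}\Big| \,=\, \frac{|\X_\af|}{|\X_{\af'}|}
\,\le\, \frac{2t}{|\A_{\af'}|} \,\le\, 2\Gamma t \,\le\, 1 .
\end{equation}
For $\bt\notin\Lambda_+$, replace $\bt_k$ by $\gamma_k$ for every $k$ with $(u_k)_{\bt_k}=0$.
There is at least one such $k$, and the resulting label $\bt'$ is in $\Lambda_+$.
By \eqref{zero},
\[
|\X_\bt-\A_\bt|=|\X_\bt|\le2\Gamma t|\X_{\bt'}|\le4\Gamma t\|\A\|_{\max}.
\]
This proves the first inequality in \eqref{explicit}.

For the second one, the coordinates with $(u_k)_i=0$ are covered by \eqref{zero}.
If $(u_k)_i\ne0$, let $\bt$ be obtained from $\gamma$ by replacing $\gamma_k$ by $i$.
The two numbers to be compared are $\X_\bt/\X_\gamma$ and $\A_\bt/\A_\gamma$.
By \eqref{allratio}, their quotient is $\exp(\theta)$ with $|\theta|\le4\Gamma t\le1$.
Since $|\A_\bt/\A_\gamma|\le1$, they differ by at most $8\Gamma t$.

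The last assertion of the theorem follows from \eqref{onOmega}.
\end{proof}

The assumptions of \cite[Theorem~5.1]{ZDN26} imply (a), by \cite[Theorem~3.5]{ZDN26}.
Theorem~\ref{thm:lip} also covers \cite[Example~3.6]{ZDN26}, which is not rank one determinable,
and \cite[Example~3]{cifuentes25}, which satisfies none of the propagation conditions of that paper.
Here is an example with an observed zero.

\begin{example}
Let $\A=(1,1,0)\otimes(1,1)\otimes(1,1)$ and $\Omega=\{111,211,121,112,311\}$.
The first four labels give (S1), and the last one gives (S2).
The most expensive representation is $v_{222}=v_{211}+v_{121}+v_{112}-2v_{111}$, so $\Gamma=5$.
With $t=4\|\dA\|_{\Omega,\infty}+\tau$, we get $\|\hX-\A\|_{\max}\le20t$ whenever $t\le1/20$.
\end{example}

We now turn to the best constant in \eqref{old}.
As is usual for an accurate starting point, one Gauss--Newton step is enough.
For $x=(x_1\ddd x_m)\in\re^n$, let $F(x) \coloneqq x_1\otimes\cdots\otimes x_m$,
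and let $J(x)$ be the Jacobian of $F$.
Let $P_\Omega$ be the restriction to the entries in $\Omega$.
The range of $J(u)$ is the tangent space of $\R$ at $\A$. Denote
\[
\sigma \,\coloneqq\, \min\big\{ \|\mathcal H\|_{\Omega,2} : \mathcal H\in\operatorname{range}J(u),\ \|\mathcal H\|=1 \big\}.
\]
Write the output of Algorithm~\ref{alg:main} for $p=\infty$ as $\hX=F(x)$ with $\|x_1\|=\cdots=\|x_m\|$, and let
\[
z \,\coloneqq\, \big(P_\Omega J(x)\big)^\dagger P_\Omega(\tA-\hX), \qquad \X^+ \,\coloneqq\, F(x+z).
\]

\begin{theorem}\label{thm:sharp}
Suppose $0\ne\A\in\R$ satisfies condition (a) of Theorem~\ref{thm:lip}.
Then $\sigma>0$, and as $\eps \coloneqq \|\dA\|_{\Omega,2}+\tau$ tends to zero,
\[
\|\X^+-\A\| \,\le\, \sigma^{-1}\|\dA\|_{\Omega,2}+O(\eps^2).
\]
Conversely, suppose a method recovers every rank one tensor near $\A$ from its exact entries on $\Omega$.
If it satisfies \eqref{old} for all small $\dA$, then $C\ge\sigma^{-1}$.
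\end{theorem}

\begin{proof}
Let $\mathcal H=J(u)w$ attain the minimum $\sigma$, and let $\A(\theta) \coloneqq F(u+\theta w)$ for small $\theta>0$. Then
\[
\|\A(\theta)-\A\|=\theta+O(\theta^2), \qquad \|\A(\theta)-\A\|_{\Omega,2}=\sigma\theta+O(\theta^2).
\]
So Theorem~\ref{thm:lip}(c) forces $\sigma>0$.
Taking $\dA=\A(\theta)-\A$ proves the converse statement.

Scale $u$ so that $\|u_1\|=\cdots=\|u_m\|$. This determines $u$ up to finitely many choices of signs.
By \eqref{explicit}, one of these choices satisfies $\|x-u\|=O(\eps)$.
When all $x_k$ are nonzero, the kernel of $J(x)$ consists of the vectors $(\theta_1x_1\ddd\theta_mx_m)$
with $\sum_k\theta_k=0$, so $J(x)$ has rank $d$.
Let $J \coloneqq J(u)$ and $G \coloneqq P_\Omega J$.
Since $\sigma>0$, the matrices $G$ and $J$ have the same kernel.
Thus $JG^\dagger G=J$, and $P_\Omega J(x)$ has rank exactly $d$ for $x$ near $u$.
The pseudoinverse is smooth on matrices of fixed rank, so $(P_\Omega J(x))^\dagger=G^\dagger+O(\eps)$.
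Also, $P_\Omega(\tA-\hX)=P_\Omega\dA+G(u-x)+O(\eps^2)$. Therefore,
\begin{align*}
z &= G^\dagger P_\Omega\dA+G^\dagger G(u-x)+O(\eps^2), \\
\X^+-\A &= J(x-u+z)+O(\eps^2) = JG^\dagger P_\Omega\dA+O(\eps^2).
\end{align*}
Finally, $\sigma\|JG^\dagger P_\Omega\dA\|\le\|GG^\dagger P_\Omega\dA\|\le\|\dA\|_{\Omega,2}$,
because $GG^\dagger$ is an orthogonal projection.
\end{proof}

\section{Optimality of the error bounds}\label{sc:hard}

This section shows that the losses in Theorem~\ref{thm:main} belong to the problem itself.
All inputs are rational. Algorithms are deterministic,
and they may return a tensor in any form from which the sign of an entry can be read in polynomial time.

\begin{theorem}\label{thm:hard}
Fix the order $m$.
\begin{enumerate}
\item[(i)] Let $m\ge2$ and $1\le c<3$.
It is NP-hard to distinguish $\rho_\infty\le1$ from $\rho_\infty>c$.

\item[(ii)] Let $m\ge3$, $0<c<4$ and $K\ge1$.
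Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm returns, for all $\Omega$, all $\A\in\R$
and all $\dA$, a tensor $\hX$ with
\[
\|\hX-\A\| \,\le\, K\,\omega_\infty\big(\A,\ c\,\|\dA\|_{\Omega,\infty}\big).
\]
This holds even if $\|\dA\|_{\Omega,\infty}=1$ is known and $\hX$ may have any rank.

\item[(iii)] Let $m\ge3$, $p<\infty$ and $0<\eta<1/p$.
It is NP-hard to approximate $\rho_p$ within the factor $d^{1/p-\eta}$, even when $\rho_p\ge1$.
\end{enumerate}
\end{theorem}

Adding modes of dimension one changes none of these quantities.
So it is enough to treat $m=2$ in (i), and $m=3$ in (ii) and (iii).
Items (i) and (ii) come from one partially observed matrix, which we construct first.
As in \cite{gillis17}, truth values are stored in the signs of rows, and they are tested along cycles.
To reach the factor $3$, we use long cycles and a Boolean problem with a gap.

A {\it $q$-star} is a tuple $(z_0;z_1\ddd z_q)$ of variables with values $\pm1$, where repetitions are allowed.
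It is {\it strongly satisfied} if $z_l\ne z_0$ for at most one $l\in[q]$.
It is {\it weakly satisfied} if $z_l=z_0$ for at least one $l\in[q]$.
A strong (resp., weak) solution of a system of stars satisfies all of them strongly (resp., weakly).
Constant assignments are strong solutions, and both notions are invariant under negating all variables.

Fix a rational $\eta\in(0,1)$. Choose integers $q\ge2$, then $M\ge10$, then $N_0$, such that
\begin{gather}
100\,(2-2\eta)^{2q-2} \,<\, P \,\coloneqq\, \eta^2(2-\eta)^{2q-2}, \label{choice}\\
(1-5/M)^{2q+1}\ge\tfrac12, \qquad Q \coloneqq M^{2q+1}/P\ge10, \qquad (7/5)^{N_0}\ge(M/\eta)^{2q}. \notag
\end{gather}
These constants depend only on $\eta$.

Let $\phi_-$ and $\phi_+$ be Boolean formulas.
Apply Theorem~\ref{thm:star} to both.
Name the distinguished variables $a,g$ for $\phi_-$ and $g,b$ for $\phi_+$,
and let the two systems share only the variable $g$.
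Their union is connected. For each sign $\chi=\pm1$, it has the following properties.
\begin{enumerate}
\item[(B1)] If $\phi_\chi$ is satisfiable, there is a strong solution with $a=1$, $b=-1$ and $g=\chi$.
\item[(B2)] If there is a weak solution with $a\ne b$ and $ag=\chi$, then $\phi_\chi$ is satisfiable.
\end{enumerate}
For (B1), give all variables of the other system the value of $g$.
For (B2), note that $a\ne g$ if $\chi=-1$, and $g\ne b$ if $\chi=1$.

The partially observed matrix $(\widetilde A,\Omega)$ is built as follows.
\begin{itemize}
\item Each variable has a row, which carries its name.
One column has the entry $6$ in row $a$ and the entry $-6$ in row $b$.

\item Each star $(z_0;z_1\ddd z_q)$ has its own rows $i_0\ddd i_{2q}$ and columns $j_0\ddd j_{2q}$, with
\[
\widetilde A_{i_lj_l}=M \ \ (0\le l\le 2q), \qquad
\widetilde A_{i_{l-1}j_l}=1-\eta \ \ (1\le l\le2q), \qquad
\widetilde A_{i_{2q}j_0}=Q .
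\]
The $2q$ positions $(i_{l-1},j_l)$ are its {\it test entries}.
The row $i_l$ {\it represents} $z_0$ if $l$ is even, and $z_{(l+1)/2}$ if $l$ is odd.

\item Each row $i_l$ is joined to the row of the variable it represents by a {\it link}.
This is a sequence of $N_0+1$ rows from one to the other, whose inner rows are new.
For any two consecutive rows, there is a new column with the entry $6$ in both.
\end{itemize}
The bipartite graph of $\Omega$ is connected.
We call a rank one matrix $X$ {\it admissible} if $\|X-\widetilde A\|_{\Omega,\infty}\le5$
and, in each star, at most two test entries of $X$ are less than $-(2-2\eta)$.

\begin{prop}\label{prop:gadget}
The above matrix has the following properties.
\begin{enumerate}
\item[(i)] If $\phi_\chi$ is satisfiable, there is $A=uw^T$ with $\|A-\widetilde A\|_{\Omega,\infty}=1$,
$u_a=1$ and $u_g=\chi$, such that $2q-2$ test entries of each star equal $2-\eta$.

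\item[(ii)] If $X=uw^T$ is admissible, then $u_au_g\ne0$, and $\phi_\chi$ is satisfiable for $\chi=\sign(u_au_g)$.

\item[(iii)] There is an integer $D_0$, depending only on $\eta$, such that
$1/D_0\le|X_{ij}|\le D_0$ for all admissible $X$ and all $(i,j)\in\Omega$.
\end{enumerate}
\end{prop}

\begin{proof}
For every rank one matrix $X$ and every star,
\begin{equation}\label{cycle}
X_{i_{2q}j_0}\prod_{l=1}^{2q}X_{i_{l-1}j_l} \,=\, \prod_{l=0}^{2q}X_{i_lj_l}.
\end{equation}

\noindent (i) On the rows of the variables, let $u$ be the strong solution from (B1).
The column with entries $\pm6$ is matched exactly by giving it the value $6$.
For a star, choose $k\in[q]$ such that $z_l=z_0$ for all $l\ne k$.
Let $\xi_{2k-1}=\xi_{2k} \coloneqq \eta z_0z_k$, and let $\xi_l \coloneqq 2-\eta$ for the other $l\in[2q]$.
Then $\prod_l\xi_l=P$ and $|\xi_l-(1-\eta)|\le1$, with equality when $\xi_l=2-\eta$. Define
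\[
u_{i_0} \coloneqq z_0, \qquad u_{i_l} \coloneqq Mu_{i_{l-1}}/\xi_l \quad (l\ge1),
\qquad w_{j_l} \coloneqq M/u_{i_l} \quad (l\ge0).
\]
This gives $A_{i_lj_l}=M$ and $A_{i_{l-1}j_l}=\xi_l$, and then $A_{i_{2q}j_0}=Q$ by \eqref{cycle}.
Each $u_{i_l}$ has the sign of the variable it represents, and
$1\le|u_{i_l}|\le(M/\eta)^{2q}\le(7/5)^{N_0}$.
Let $u$ be a geometric progression along each link. Its ratio lies in $[5/7,7/5]$.
So each column of the link can be scaled to have both entries in $[5,7]$.

\noindent (ii) Apart from the test entries, all observed entries of $\widetilde A$ have absolute value at least $6$.
So $X$ has the same signs there, and $u$ has no zero entry.
Assign to each variable the sign of $u$ at its row.
Then $a\ne b$, and the links show that each $u_{i_l}$ has the sign of the variable it represents.
By \eqref{cycle}, in each star,
\begin{equation}\label{prodlow}
\prod_{l=1}^{2q}X_{i_{l-1}j_l} \,\ge\, \frac{(M-5)^{2q+1}}{Q+5} \,\ge\, \frac{M^{2q+1}/2}{2Q} \,=\, \frac P4 .
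\end{equation}
Suppose a star is not weakly satisfied. Then the signs of $u_{i_0}\ddd u_{i_{2q}}$ alternate.
Since $X_{i_{l-1}j_l}=X_{i_lj_l}\,u_{i_{l-1}}/u_{i_l}$, all its test entries are negative.
Each of them has absolute value at most $5$, and all but at most two have absolute value at most $2-2\eta$.
Their product is thus at most $25(2-2\eta)^{2q-2}$, which is less than $P/4$ by \eqref{choice}.
This contradicts \eqref{prodlow}. So the assignment is a weak solution, and (B2) applies.

\noindent (iii) The observed entries of $\widetilde A$ are bounded in terms of $\eta$, which gives the upper bound.
Outside the test entries, $|X_{ij}|\ge1$.
The test entries have absolute value at most $6$, hence at least $P/(4\cdot6^{2q-1})$ by \eqref{prodlow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Choose $\eta$ with $c<3-3\eta$. Given a formula $\phi$, take $\phi_-=\phi_+=\phi$.
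If $\phi$ is satisfiable, then $\rho_\infty\le1$ by Proposition~\ref{prop:gadget}(i).
If $\rho_\infty\le c$, some rank one matrix $X$ has $\|X-\widetilde A\|_{\Omega,\infty}\le3-3\eta$.
Its test entries are at least $(1-\eta)-(3-3\eta)=-(2-2\eta)$.
So $X$ is admissible, and $\phi$ is satisfiable by Proposition~\ref{prop:gadget}(ii).

\smallskip
\noindent (ii) Choose $\eta$ with $c\le4-3\eta$, and build $\widetilde A$ from two formulas $\phi_-,\phi_+$.
Let $N$ be its total number of rows and columns, and let $D \coloneqq D_0^N$.
We embed $\widetilde A$ in the first slice of a cubic p.o.t.\ $\tA$ with two slices,
one new row $*$ and two new columns $j',j''$.
For an integer $H\ge10$ to be chosen, the additional observed entries are
\begin{equation}\label{five}
\tA_{aj'1}=\tA_{gj''1}=\tA_{aj''2}=\tA_{gj'2}=H, \qquad \tA_{*j'1}=H^2 .
\end{equation}
We still write $\Omega$ for the enlarged observation set.

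Suppose $\phi_\chi$ is satisfiable and $\phi_{-\chi}$ is not.
Extend the vectors in Proposition~\ref{prop:gadget}(i) by $u_*=H$, $w_{j'}=H$ and $w_{j''}=\chi H$.
Let $\A \coloneqq u\otimes w\otimes(1,\chi)$. It matches \eqref{five} exactly, so
\[
\|\tA-\A\|_{\Omega,\infty}=1, \qquad \A_{*j'2}=\chi H^2 .
\]

We estimate $\omega_\infty(\A,c)$. Let $\X\in\R$ satisfy $\|\X-\A\|_{\Omega,\infty}\le c$.
Since $\X_{aj'1}\ne0$, we can write $\X=x\otimes y\otimes(1,\xi)$ with $x_a=1$.
The part of $xy^T$ in the old rows and columns is admissible.
Indeed, its residual is at most $c+1\le5$,
and $2q-2$ test entries of each star are at least $2-\eta-c\ge-(2-2\eta)$.
Proposition~\ref{prop:gadget}(ii) now gives $\sign(x_g)=\chi$.
By Proposition~\ref{prop:gadget}(iii), following paths from the row $a$,
all old coordinates of $x$ and $y$ have absolute value at most $D$.

In the rest of this estimate, the implied constants are absolute. From \eqref{five},
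\[
\frac{x_g}{\xi}=\frac{\X_{gj''1}}{\X_{aj''2}}=1+O(1/H), \qquad
x_g\,\xi=\frac{\X_{gj'2}}{\X_{aj'1}}=1+O(1/H).
\]
Since $x_g$ has the sign $\chi$, both $x_g$ and $\xi$ equal $\chi+O(1/H)$.
Using \eqref{five} again, we get
\[
y_{j'}=H+O(1), \qquad y_{j''}=\chi H+O(1), \qquad x_*=H+O(1).
\]
So the four entries of $\X$ in row $*$ and columns $j',j''$ differ from those of $\A$ by $O(H)$.
All other entries of $\X$ are $O(D^2H)$, and the same holds for $\A$, which is one of the tensors $\X$.
There are $O(N^2)$ entries. Hence
\[
\omega_\infty(\A,c) \,\le\, C_0ND^2H
\]
for an absolute constant $C_0$.
Choose $H>KC_0ND^2$ of polynomial bit size.
An algorithm as in (ii) then has error less than $H^2$, so its entry $\hX_{*j'2}$ has the sign $\chi$.

Thus, given two formulas of which exactly one is satisfiable, we can select that one in polynomial time.
On other pairs, we stop the algorithm at its time bound and select arbitrarily if no sign is returned.
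This decides satisfiability, by an argument of Selman \cite{selman79}.
Fix the first variable of a formula in the two possible ways, keep the selected formula, and repeat.
Each step preserves satisfiability, so the final assignment satisfies the formula if any assignment does.

\smallskip
\noindent (iii) We use the following theorem of Song, see \cite[Theorem~1.1]{gao26}.
For each fixed $\theta\in(0,1)$, it is NP-hard to approximate the Hamming distance from a vector
to a linear code in $\F_2^N$ within the factor $N^{1-\theta}$.
Equivalently, this is the hardness of approximating the least number $\mu$ of ones
in a solution $z\in\F_2^N$ of a consistent system $Bz=f$.
We may assume that $N\ge2$, that $B$ has at most $N$ rows, and that $f\ne0$.

We first compose the system with itself, in the manner of \cite{abss97}.
Fix an integer $k\ge1/(p\eta)$.
Put a variable on each node of the complete $N$-ary tree of depth $k$.
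Require that the root has value $1$, and that for each inner node with value $\zeta$,
the vector $z'$ of values of its children satisfies $Bz'=\zeta f$.
A node with value $1$ needs at least $\mu$ children with value $1$, and $\mu$ are enough.
A node with value $0$ needs none.
So the least possible number of leaves with value $1$ is $\mu^k$.

These equations have $O(N^{k+1})$ terms in total.
Introduce a variable $z_0$ for the constant zero, and a variable for each partial sum.
We obtain an equivalent system in variables $z_0\ddd z_T$, with $T=O(N^{k+1})$,
whose equations all have the form $z_i+z_j+z_l=\zeta$ with a constant $\zeta \in \F_2$.
We include the equations $z_i+z_i+z_0=0$ and $z_i+z_0+z_i=0$ for $0\le i\le T$, which say that $z_0=0$.

Define a cubic p.o.t.\ with the indices $0\ddd T$ in each mode,
and one more index $*$ in the second and third modes. Let $W \coloneqq N^k$, and observe
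\begin{gather*}
\tA_{ijl}=(-1)^\zeta W \quad\text{for each equation } z_i+z_j+z_l=\zeta, \\
\tA_{00*}=W^2, \qquad \tA_{0**}=W, \qquad \tA_{i*0}=1 \quad\text{for each leaf } i .
\end{gather*}
No label receives two different values, because the system is consistent. We claim that
\begin{equation}\label{sandwich}
\mu^k \,\le\, \rho_p^p \,\le\, 2^p\mu^k .
\end{equation}
For an optimal solution $z$, let $x_i \coloneqq (-1)^{z_i}$.
The tensor $Wx\otimes(x,1/W)\otimes(x,W)$ has residual $2$ at $\mu^k$ of the labels $(i,*,0)$,
and it matches all other observed entries. This gives the upper bound.

For the lower bound, let $\X=x\otimes x'\otimes x''$.
Since $W\ge\mu^k$, we may assume that all residuals are less than $W$.
Then $\X$ has the sign of $\tA$ at every observed label other than the labels $(i,*,0)$.
Scale the factors so that $x'_0=x''_0=1$.
The labels $(0,0,0)$, $(0,0,*)$ and $(0,*,*)$ show that $x_0$, $x''_*$ and $x'_*$ are positive.
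The labels $(i,i,0)$ and $(i,0,i)$ show that $x_i,x'_i,x''_i$ have a common sign $(-1)^{z_i}$.
The vector $z$ therefore solves the system, so at least $\mu^k$ leaves have $z_i=1$.
For each of them, $\X_{i*0}<0$ and the residual exceeds $1$. This proves \eqref{sandwich}.

Note that $d=O(N^{k+1})$.
By \eqref{sandwich}, an approximation of $\rho_p$ within $d^{1/p-\eta}$ gives an approximation of $\mu$ within
\[
\big(2^pd^{1-p\eta}\big)^{1/k} \,=\, O\big(N^{(1-p\eta)(1+1/k)}\big) \,=\, O\big(N^{1-p^2\eta^2}\big).
\]
For large $N$, this is at most $N^{1-\theta}$ with $\theta=p^2\eta^2/2$.
Instances with bounded $N$ are solved by enumeration. The conclusion follows from Song's theorem.
\end{proof}

\section{Conclusions}

We have given a polynomial time algorithm for noisy rank one completion
whose guarantee holds for all orders, all observation sets and all noise levels.
For small noise, its error is linear under uniqueness of the completion alone,
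and one correction step attains the best first order constant.
In the maximum norm, the approximation threshold for the residual is $3$ for every order,
and the threshold for the noise factor in \eqref{new} is $4$ for every order $m\ge3$.
For finite $p$ and $m\ge3$, the best polynomial time factor for the residual has the exponent $1/p$ in $d$.
We make no claim of optimality for matrices when $p$ is finite.
The results are theoretical, and we have not compared running times with the recursive method of \cite{ZDN26}.

\appendix

\section{Hardness of star systems}

A system of stars is {\it connected} if the graph joining variables that share a star is connected.
We use the hardness of Label Cover, a consequence of the PCP theorem \cite{almss98}
and parallel repetition \cite{raz98}, in the following form.
For each $\theta>0$, there are an integer $R$ and a polynomial time map from Boolean formulas $\phi$
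to bipartite multigraphs $(V_1,V_2,E)$, with $E\ne\emptyset$ and with a map $\pi_e:[R]\to[R]$ for each $e\in E$.
A labeling $\ell:V_1\cup V_2\to[R]$ satisfies an edge $e=(w,w')$, with $w \in V_1$ and $w' \in V_2$,
if $\pi_e(\ell(w))=\ell(w')$.
If $\phi$ is satisfiable, some labeling satisfies all edges.
Otherwise, every labeling satisfies at most $\theta|E|$ edges.

The proof below follows the usual scheme for promise constraint satisfaction,
in which labels are decoded from small fixing sets \cite{brakensiek21,guruswami20}.
The bound on these sets is Nisan's argument relating certificates to block sensitivity \cite{nisan91}.

\begin{theorem}\label{thm:star}
Fix $q\ge2$. From a Boolean formula $\phi$, one can construct in polynomial time
a connected system of $q$-stars with two distinguished variables $a,b$ such that:
\begin{enumerate}
\item[(i)] if $\phi$ is satisfiable, there is a strong solution with $a=1$ and $b=-1$;
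\item[(ii)] if there is a weak solution with $a\ne b$, then $\phi$ is satisfiable.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the Label Cover instance for $\theta=q^{-4}$.
The variables are $a$, $b$, and $f_w(x)$ for $w\in V_1\cup V_2$ and $x\in\{\pm1\}^R$.
For $B\subseteq[R]$, let $x^B$ be $x$ with the coordinates in $B$ negated.
For all $w$, all $x$, and all pairwise disjoint, possibly empty, sets $B_1\ddd B_q \subseteq [R]$, include the star
\begin{equation}\label{star}
\big(f_w(x);\ f_w(x^{B_1})\ddd f_w(x^{B_q})\big).
\end{equation}
The star $(z;z'\ddd z')$ expresses $z=z'$, in both the strong and the weak sense.
Let $\mathbf 1$ be the vector of ones. With such stars, impose
\[
f_w(\mathbf 1)=a, \qquad f_w(-\mathbf 1)=b, \qquad f_{w'}(x)=f_w(x\circ\pi_e)
\]
for all vertices, all edges $e=(w,w')$ and all $x$.
The system has polynomial size, since $q$ and $R$ are constants.
It is connected, since each $f_w(x)$ shares a star \eqref{star} with $f_w(\mathbf 1)$.

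\noindent (i) Let $\ell$ satisfy all edges, and set $f_w(x) \coloneqq x_{\ell(w)}$, $a \coloneqq 1$, $b \coloneqq -1$.
The equalities hold.
At most one of $B_1\ddd B_q$ contains $\ell(w)$, so \eqref{star} is strongly satisfied.

\noindent (ii) Fix a weak solution with $a\ne b$, and a vertex $w$.
Call $B$ {\it sensitive} at $x$ if $f_w(x^B)\ne f_w(x)$.
By \eqref{star}, no point has $q$ pairwise disjoint sensitive sets.
If $B$ is a minimal sensitive set at $x$, then each singleton in $B$ is sensitive at $x^B$. So $|B|<q$.

Take a maximal family of pairwise disjoint minimal sensitive sets at $x$, and let $C_w(x)$ be its union.
Then $|C_w(x)|<q^2$.
If $x'$ agrees with $x$ on $C_w(x)$, then $f_w(x')=f_w(x)$.
Otherwise, the set where $x'$ and $x$ differ would contain a minimal sensitive set disjoint from $C_w(x)$.
Since $f_w$ is not constant, $C_w(x)\ne\emptyset$.

Let $e=(w,w')$ be an edge. Suppose $\pi_e(C_w(\mathbf 1))$ and $C_{w'}(-\mathbf 1)$ are disjoint.
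Choose $x$ equal to $1$ on the first set and to $-1$ on the second. Then
\[
a \,=\, f_w(\mathbf 1) \,=\, f_w(x\circ\pi_e) \,=\, f_{w'}(x) \,=\, f_{w'}(-\mathbf 1) \,=\, b,
\]
a contradiction. So the two sets meet.
Choose $\ell(w)\in C_w(\mathbf 1)$ for $w\in V_1$ and $\ell(w')\in C_{w'}(-\mathbf 1)$ for $w'\in V_2$,
uniformly and independently.
Each edge is satisfied with probability greater than $q^{-4}$.
Hence some labeling satisfies more than $\theta|E|$ edges, and $\phi$ is satisfiable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abss97}
{\sc S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk},
{\em The hardness of approximate optima in lattices, codes, and systems of linear equations},
J. Comput. System Sci., 54 (1997), pp.~317--331.

\bibitem{almss98}
{\sc S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy},
{\em Proof verification and the hardness of approximation problems},
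J. ACM, 45 (1998), pp.~501--555.

\bibitem{baryehuda85}
{\sc R.~Bar-Yehuda and S.~Even},
{\em A local-ratio theorem for approximating the weighted vertex cover problem},
Ann. Discrete Math., 25 (1985), pp.~27--46.

\bibitem{brakensiek21}
{\sc J.~Brakensiek and V.~Guruswami},
{\em Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy},
SIAM J. Comput., 50 (2021), pp.~1663--1700.

\bibitem{cifuentes25}
{\sc D.~Cifuentes and Z.~Li},
{\em Solving exact and noisy rank-one tensor completion with semidefinite programming},
arXiv preprint arXiv:2511.06062, 2025.

\bibitem{cosse2021}
{\sc A.~Cosse and L.~Demanet},
{\em Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation},
Found. Comput. Math., 21 (2021), pp.~891--940.

\bibitem{gao26}
{\sc S.~Gao},
{\em Mathematics and efficiency of Song's CVP hardness reduction},
arXiv preprint arXiv:2610.39211, 2026.

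\bibitem{gillis11}
{\sc N.~Gillis and F.~Glineur},
{\em Low-rank matrix approximation with weights or missing data is NP-hard},
SIAM J. Matrix Anal. Appl., 32 (2011), pp.~1149--1165.

\bibitem{gillis17}
{\sc N.~Gillis and Y.~Shitov},
{\em Low-rank matrix approximation in the infinity norm},
arXiv preprint arXiv:1706.00078, 2017.

\bibitem{gomez24}
{\sc A.~Gomez-Leos and O.~L\'opez},
{\em Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan},
arXiv preprint arXiv:2408.05431, 2024.

\bibitem{guruswami20}
{\sc V.~Guruswami and S.~Sandeep},
{\em Rainbow coloring hardness via low sensitivity polymorphisms},
SIAM J. Discrete Math., 34 (2020), pp.~520--537.

\bibitem{kahle17}
{\sc T.~Kahle, K.~Kubjas, M.~Kummer, and Z.~Rosen},
{\em The geometry of rank-one tensor completion},
SIAM J. Appl. Algebra Geom., 1 (2017), pp.~200--221.

\bibitem{KolBad09}
{\sc T.~Kolda and B.~W.~Bader},
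{\em Tensor decompositions and applications},
SIAM Rev., 51 (2009), pp.~455--500.

\bibitem{micchelli77}
{\sc C.~A.~Micchelli and T.~J.~Rivlin},
{\em A survey of optimal recovery},
in Optimal Estimation in Approximation Theory, Plenum, New York, 1977, pp.~1--54.

\bibitem{nie25}
{\sc J.~Nie, X.~Tang, and J.~Zhou},
{\em Robust completion for rank-1 tensors with noises},
arXiv preprint arXiv:2504.00398, 2025.

\bibitem{nisan91}
{\sc N.~Nisan},
{\em CREW PRAMs and decision trees},
SIAM J. Comput., 20 (1991), pp.~999--1007.

\bibitem{raz98}
{\sc R.~Raz},
{\em A parallel repetition theorem},
SIAM J. Comput., 27 (1998), pp.~763--803.

\bibitem{schrijver86}
{\sc A.~Schrijver},
{\em Theory of linear and integer programming},
Wiley, 1986.

\bibitem{selman79}
{\sc A.~L.~Selman},
{\em P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP},
Math. Systems Theory, 13 (1979), pp.~55--65.

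\bibitem{Singh20}
{\sc M.~Singh, A.~Shapiro, and R.~Zhang},
{\em Rank one tensor completion problem},
arXiv preprint arXiv:2009.10533, 2020.

\bibitem{ZDN26}
{\sc L.~Zhang, I.~Dumitriu, and J.~Nie},
{\em Rank one completion for higher order tensors},
arXiv preprint arXiv:2604.23104, 2026.

\end{thebibliography}

\end{document}
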